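# Depth Can Replace Width: Global Convergence for Narrow Nearly-Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient training fits arbitrarily many samples with a fully-connected network of fixed width, starting from independent random orthogonal weights. With $d$ inputs and $k$ outputs, width $d+k+1$ suffices. The depth and the training time are polynomial in the number of samples and in their inverse separation. The network is a leaky ReLU network with slope close to one, and we analyze it as a perturbation of a linear network. To our knowledge, the only earlier guarantee at such a width requires a hand-built initialization and infinite depth.

## 1 Introduction

A network can acquire enough parameters to fit its training set by growing wider or by growing deeper. As far as expressivity goes, either will do: networks of bounded width are universal approximators (Kidger & Lyons, 2020) and efficient memorizers (Vardi et al., 2022).

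Optimization theory, however, relies on width. For general data, its guarantees from random initialization need a layer that grows with the number of samples $m$. Du et al. (2019) already noted the mismatch with practice, where it is the parameter count that exceeds $m$. As far as we know, the following question has remained open: *can depth alone make gradient descent succeed from a random initialization?*

There are two obstacles. First, products of many narrow random layers tend to degenerate. Second, the usual proofs keep the tangent kernel near its initial value. At fixed width, one can enforce this by scaling up the output, but only if the initial output vanishes (Chizat et al., 2019). A randomly initialized network has to unlearn its own initial function, and scaling does not make that easier.

**Idea.** Golikov (2024) obtained generalization bounds by viewing a leaky ReLU network as a perturbation of a linear one. His proxy is the nonlinear network evaluated at the weights of a trained linear network, plus a linear correction. It depends on the *data* through few parameters, so counting arguments apply to it.

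We observe that such a proxy also depends on the *initialization* through few parameters. In suitable coordinates, a linear network does not see its orthogonal hidden layers at all. Their randomness is therefore still fresh after the linear network has been trained, and we use it to control the nonlinear part.

**Contributions.** Theorem 5.2 answers the question positively. It covers gradient flow for the leaky ReLU, and gradient descent with polynomially many steps when the kink is slightly rounded. Proposition 5.3 shows that with standard Gaussian weights the same network needs exponential time.

## 2 Comparison to previous work

The closest result is that of Lee et al. (2022). They prove trainability of ReLU networks of width $d+k+1$ in the infinite-depth limit, using a tangent kernel argument. Their initialization is designed so that most neurons carry the input forward.

**Advantages.**

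1. We reach the same width with independent, uniformly random orthogonal layers, at polynomial depth and in polynomial time.
2. Our width does not depend on $m$. Du et al. (2019) and Allen-Zhu et al. (2019) need polynomial width, and Nguyen & Mondelli (2020) need one layer of width $m$. Bombari et al. (2022) need about $\sqrt m$ neurons and random data. Chatterjee (2022) allows narrow layers but needs $m\le d$.
3. We use no skip connections, frozen layers or paired weights, and we do not subtract the initial output.

**Disadvantages.**

1. At depth $L$ our negative slope is $1-L^{-4}$. This is much closer to linear than the slopes used in practice, and the plain ReLU is not covered.
2. The input, the last layer and the output are scaled by fixed powers of $L$.
3. The polynomials have large degree, and we do not bound the test error.

## 3 Related work

**Orthogonal initialization.** Saxe et al. (2014) proposed it, and Xiao et al. (2018) used it to train very deep plain networks. For linear networks, Hu et al. (2020) proved convergence at a width independent of depth. Extending Shamir (2019), they also proved that Gaussian weights fail at such widths. For nonlinear networks of finite width, Day et al. (2023), Guillen & Gerken (2026) and Kogler et al. (2026) analyze statistics at initialization.

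**Nearly-linear activations.** Moving the slope towards one as depth grows is an established way of keeping plain networks non-degenerate (Zhang et al., 2022; Li et al., 2022).

**Tools.** Turning a gradient lower bound into a bound on path length is standard (Oymak & Soltanolkotabi, 2019). Kinks near a badly fitted sample give such lower bounds in wide networks (Allen-Zhu et al., 2019). The balancedness law used below appears in Arora et al. (2018) and Du et al. (2018).

## 4 Our approach

This section is an informal outline. We place the data in a cloud of radius $\rho$ around a unit vector. The negative slope is $1-\epsilon$, and the last layer has size $\gamma$.

**A broken conservation law.** Let $G_l$ be the loss gradient in the weight matrix $W_l$. Linear networks satisfy the balancedness law $G_lW_l^\top=W_{l+1}^\top G_{l+1}$. A neuron whose kink cuts the cloud violates this law by about $\epsilon\gamma$ times the residual. Hence $G_l$ or $G_{l+1}$ is at least that large, and so are the neighbouring gradients up to the next such neuron.

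Training can move the cloud by many diameters, which changes the set of neurons that cut it. But the position of the cloud is a single low-dimensional vector that varies slowly with $l$. A union bound over this vector shows that the cloud cannot avoid the kinks. The full gradient is therefore at least about $\epsilon\gamma\sqrt L$ times the residual.

**A proxy for the first stage.** This bound is too weak to pay for removing the initial output, which is almost entirely affine. We follow the linear network while the affine part is removed. What remains is a sum of about $\rho L$ independent centered terms of size $\epsilon\gamma\rho$. Removing it takes a path of length only
$$\frac{\epsilon\gamma\sqrt{L\rho^3}}{\epsilon\gamma\sqrt L}=\rho^{3/2}.$$

## 5 Main result

**Notations.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Vectors, and tuples such as the parameter $\theta$, carry the Euclidean norm.

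### 5.1 Setup

**Model.** There are $L$ hidden layers of width $n\ge d+k+1$. Set
$$\epsilon=L^{-4},\qquad \rho=L^{-0.4},\qquad \gamma=L^{-0.55},\qquad \alpha=\big(\epsilon\gamma\sqrt{L\rho^3}\big)^{-1}=L^{4.65}.$$
For $x\in\mathbb R^d$, let $\tilde x=(0,x,0,\dots,0)\in\mathbb R^n$ and $\hat x=e_1+\rho\tilde x$. The constant coordinate takes the place of biases. The network is
$$h_0=\hat x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l)\quad(1\le l\le L),\qquad f_\theta(x)=\alpha W_{L+1}h_L\in\mathbb R^k.$$
The activation is $\phi(z)=z+\epsilon\psi(z)$, where
$$\psi(z)=\max(0,-z)\ \text{ for }|z|\ge\kappa,\qquad \psi(z)=\frac{(\kappa-z)^2}{4\kappa}\ \text{ for }|z|<\kappa .$$
We take either $\kappa=0$, which gives the leaky ReLU, or $\kappa=1/L$.

**Data.** The samples $(x_i,y_i)_{i=1}^m$ satisfy $\|x_i\|,\|y_i\|\le1$. A superscript $i$ denotes evaluation at $x_i$.

**Initialization.** The layers are independent. The matrices $W_1,\dots,W_L$ are Haar-distributed on the orthogonal group, and $W_{L+1}/\gamma$ is uniform among $k\times n$ matrices with orthonormal rows.

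**Training.** The loss is $\mathcal L=\frac12\sum_i\|f_\theta(x_i)-y_i\|^2$. We fix the unit of time by working with $\mathcal E=\mathcal L/\alpha^2$. A *trajectory* $\theta(t)$ is one of the following:

- For either $\kappa$, any solution of $\dot\theta\in-\partial\mathcal E(\theta)$, where $\partial$ is the Clarke subdifferential.
- For $\kappa=1/L$, gradient descent on $\mathcal E$ with step $\eta=L^{-4}$. We place iterate $j$ at time $j\eta$ and interpolate linearly.

### 5.2 Convergence guarantee

**Assumption 5.1.** For some $\delta\in(0,1]$, we have $\|x_i-x_j\|\ge\delta$ for all $i\ne j$, and $\sum_i(1,x_i)(1,x_i)^\top\succeq\delta^2I$.

The second condition can always be arranged by centering and whitening the data within their affine span and dividing by $\sqrt m$. This reduces the separation by a factor of at most $\sqrt m$.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let Assumption 5.1 hold, let $p\in(0,1)$, and let*
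$$n\ge d+k+1,\qquad L\ge\Big(\frac{mn}{\delta p}\Big)^C .$$
*With probability at least $1-p$ over the initialization, for all labels and every trajectory,*
$$\mathcal L(\theta(t))\le L^9e^{-t/L^9}\qquad\text{for all }t\ge0 .$$

In particular, gradient descent reaches loss $\tau$ within $\lceil L^{13}\log(L^9/\tau)\rceil$ steps. Polynomial depth is unavoidable: the outputs are locally Lipschitz in $\theta$, so fitting an open set of labels requires $Ln^2+nk\ge mk$.

The next statement adapts the lower bound of Hu et al. (2020) and is proved in Appendix B.

**Proposition 5.3.** *Fix $n$ and the data, and take $\kappa=0$. Let $W_1,\dots,W_L$ instead start with independent $\mathcal N(0,1/n)$ entries. There is $c_0>0$ such that, with probability tending to one as $L\to\infty$, every trajectory has $\max_i\|f_{\theta(t)}(x_i)\|\le e^{-c_0L}$ for all $t\le e^{c_0L}$.*

## 6 Proof of the main result

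Put $\Lambda=mn/(\delta p)$. We write $a\lesssim b$, or $a=O(b)$, if $\|a\|\le(\Lambda\log L)^{C'}b$ for an absolute constant $C'$. For positive quantities, $b\gtrsim a$ means the same. By taking $C$ large, we make each of the finitely many hidden factors smaller than any fixed positive power of $L$.

### 6.1 Proof of Theorem 5.2

Let $O_0=I$ and $O_l=W_l(0)\cdots W_1(0)$. We introduce coordinates $(A_1,\dots,A_L,V)$ by
$$W_l=O_l(I+A_l)O_{l-1}^\top,\qquad W_{L+1}=V^\top O_L^\top .$$
This is an isometry of the parameter space, so it preserves the dynamics. Initially $A_l=0$. The matrices $O_1,\dots,O_L$ are independent and Haar-distributed, and $V(0)$ is independent of them.

Define
$$P_l=(I+A_l)\cdots(I+A_1),\qquad c_l=P_le_1,\qquad F_i=W_{L+1}h_L^i,\qquad r_i=F_i-y_i/\alpha,$$
so that $\mathcal E=\frac12\|r\|^2$. For the linear network with the same weights and zero labels, define
$$F_i^0=V^\top P_L\hat x_i,\qquad \mathcal E^0=\tfrac12\|F^0\|^2,\qquad M=\sum_i\hat x_iF_i^{0\top}.$$
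None of these three quantities involves the $O_l$.

Let $\mathcal B$ be the open ball of radius $L^{-0.52}$ around $\theta(0)$, and let $D_l^i=\operatorname{diag}\phi'(z_l^i)$. The following routine estimates are proved in Appendix A.

**Lemma 6.1.** *On $\mathcal B$, the following hold.*

*(a) For $l'\le l$, $\|P_lP_{l'}^{-1}-I\|\le2L^{-0.02}$. Also $\sum_l\|c_l-c_{l-1}\|\le2L^{-0.02}$. Both $z_l^i$ and $h_l^i$ equal $O_lP_l\hat x_i+O(\epsilon L)$.*

*(b) The map $F^0$ is $O(1)$-Lipschitz and of size $O(L^{-1/2})$. The map $F-F^0$ is $O(\epsilon L)$-Lipschitz and of size $O(\epsilon\sqrt L)$. Every $G\in\partial\mathcal E$ equals $\nabla\mathcal E^0+O(L^{-3.5})$.*

*(c) The $W_l$-block of any $G\in\partial\mathcal E$ has the form $G_l=\sum_i\bar b_l^ih_{l-1}^{i\top}$, with $\bar b_{L+1}^i=r_i$. The vectors $b_l^i=W_{l+1}^\top\bar b_{l+1}^i$ satisfy*
$$b_l^i=O_lVr_i+O(L^{-0.02}\|V\|\|r\|),$$
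*and $\bar b_l^i=D_l^ib_l^i$ whenever $z_l^i$ has no zero entry.*

*(d) We have $\|\nabla^2\mathcal E^0\|\lesssim1$ and $\nabla^2\mathcal E^0\succeq-O(\sqrt L\|M\|)I$. If $\kappa=1/L$, then $\nabla\mathcal E$ is $O(1)$-Lipschitz.*

While a trajectory stays in $\mathcal B$, it satisfies
$$\dot{\mathcal E}\le-\tfrac12\|\dot\theta\|^2\quad\text{for almost every }t. \tag{1}$$
For gradient descent this follows from (d). For the flow, we use the fact that subgradient curves of a locally Lipschitz semialgebraic function satisfy $\dot{\mathcal E}=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020, Section 5).

Suppose in addition that $\|\dot\theta\|\ge\sigma\|r\|$ on a time interval starting at $t_0$. Then (1) gives $\frac{d}{dt}\|r\|\le-\frac\sigma2\|\dot\theta\|$. Hence, on this interval,
$$\text{path length}\le2\|r(t_0)\|/\sigma,\qquad \dot{\mathcal E}\le-\sigma^2\mathcal E. \tag{2}$$
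For gradient descent it suffices to check $\|\nabla\mathcal E\|\ge\sigma\|r\|$ at the most recent iterate, because $\|r\|$ does not increase.

Write $\flat$ for the last $k$ rows of a matrix or vector. Our width condition gives $\hat x_i^\flat=0$. There is a deterministic $\zeta\gtrsim1$ such that, with probability at least $1-p/3$,
$$\sigma_{\min}(V(0)^\flat)\ge2\zeta\gamma. \tag{3}$$
Indeed, $V(0)$ has the law of $\gamma\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $n\times k$ matrix $\Gamma$. Markov's inequality gives $\|\Gamma\|\lesssim1$. The distance from each row of $\Gamma^\flat$ to the span of the others is distributed as $|\mathcal N(0,1)|$, and $\sigma_{\min}(\Gamma^\flat)$ is at least the smallest such distance divided by $\sqrt k$.

Our first main ingredient is a gradient bound on the region
$$\mathcal G=\big\{\theta\in\mathcal B:\ \|V\|_F\le2\sqrt k\,\gamma,\ \ \sigma_{\min}(V^\flat)\ge\zeta\gamma\big\}.$$

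**Lemma 6.2.** *With probability at least $1-p/3$, for all labels, all $\theta\in\mathcal G$ and all $G\in\partial\mathcal E(\theta)$,*
$$\|G\|\gtrsim\epsilon\gamma\sqrt L\,\|r\|.$$

The second ingredient is the proxy. Let $\theta^0(t)$ be the gradient flow of $\mathcal E^0$ started at $\theta(0)$, and let $V^0(t)$ be its last block.

**Lemma 6.3.** *For $0\le t\le L$,*
$$\|\theta^0(t)-\theta(0)\|\lesssim\gamma,\qquad \|V^0(t)\|_F\le\sqrt k\,\gamma,\qquad \|(V^0(t)-V(0))^\flat\|\lesssim L^{-0.02}\gamma .$$
*Every trajectory satisfies $\|\theta(t)-\theta^0(t)\|\lesssim L^{-2.5}$ on this interval, and $\|r(\theta(L))\|\lesssim L^{-2.5}$.*

The third ingredient is the linear correction. Let $\Pi$ be the orthogonal projection of $(\mathbb R^k)^m$ onto the tuples that are affine functions of $x_i$, and let $\Pi^\perp=I-\Pi$. By Assumption 5.1, every tuple $u$ satisfies
$$\Big\|\sum_i\hat x_iu_i^\top\Big\|_F\ge\rho\delta\|\Pi u\|. \tag{4}$$

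**Lemma 6.4.** *There is $0<\nu\lesssim1/\alpha$ such that, with probability at least $1-p/3$, we have $\|\Pi^\perp r(\theta)\|\le\nu$ for all labels and all $\theta$ with $\|\theta-\theta^0(L)\|\le L^{-2}$.*

Assume (3) and the events of Lemmas 6.2 and 6.4. By Lemma 6.3, the $L^{-0.58}$-neighbourhood of the curve $\theta^0([0,L])$ lies in $\mathcal G$. We show in three stages that the trajectory never leaves this neighbourhood.

*Stage 1.* Up to time $L$, this is part of Lemma 6.3.

*Stage 2.* Continue from time $L$ for as long as $\|r\|>2\nu$ and $\|\theta-\theta^0(L)\|<L^{-2}$. Lemma 6.4 gives $\|\Pi r\|\ge\|r\|/2$. By Lemma 6.1(a,c) and (4),
$$\|G_{L+1}\|_F\ge\tfrac12\rho\delta\|\Pi r\|-O(\epsilon L\|r\|)\gtrsim\rho\|r\|.$$
By (2), this stage ends in finite time, and its path has length $\lesssim L^{-2.5}/\rho=L^{-2.1}$. The distance to $\theta^0(L)$ therefore stays below $L^{-2}/2$, so the stage ends with $\|r\|\le2\nu$.

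*Stage 3.* By Lemma 6.2 and (2), the remaining path, up to any exit from $\mathcal G$, has length
$$\lesssim\frac{\nu}{\epsilon\gamma\sqrt L}\lesssim\rho^{3/2}=L^{-0.6}.$$
This is too short to leave the neighbourhood.

Lemma 6.2 thus applies at all times, and (2) holds with $\sigma^2\gtrsim\epsilon^2\gamma^2L=L^{-8.1}$. Since $\mathcal L(\theta(0))\lesssim\alpha^2/L=L^{8.3}$, the theorem follows. ∎

### 6.2 Proof of Lemma 6.2

We use a standard fact. If $a$ is uniform on the unit sphere of a space of dimension between $2$ and $n$, and $v\neq0$ lies in that space, then
$$\mathbb P\big(|\langle a,v\rangle|\le s\|v\|\big)\le s\sqrt n. \tag{5}$$

#### 6.2.1 A single layer

A *state* is a tuple $(c,R_1,\dots,R_m)$ of vectors in $\mathbb R^n$ such that
$$\|c-e_1\|\le2L^{-0.02},\qquad \max_i\|R_i\|\le2\sqrt k,\qquad \max_i\|R_i^\flat\|\ge\zeta/\sqrt m .$$
Fix a state, and let $o_1,\dots,o_n$ be the rows of $O_l$.

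Layer $l$ is *quiet* if $|\langle o_j,c\rangle|\ge3\rho$ for all $j$. By (5), a layer fails to be quiet with probability at most $4n^{3/2}\rho$.

Layer $l$ is *cutting* if this inequality fails for $j=1$ and for no other $j$, and if moreover
$$\min_i|\langle o_1,c+\rho\tilde x_i\rangle|\ge\mu\rho,\qquad \Big|\sum_{i\in S}\langle o_1,R_i\rangle\Big|\ge\mu, \tag{6}$$
where $S=\{i:\langle o_1,c+\rho\tilde x_i\rangle<0\}$. We claim that, for a suitable $\mu\gtrsim1$ independent of the state, a layer is cutting with probability $\gtrsim\rho$.

Write $o_1=\xi c/\|c\|+\sqrt{1-\xi^2}\,a$. Here $a$ is uniform on the unit sphere of $c^\perp$, and $\xi$ is independent of $a$ with density proportional to $(1-\xi^2)^{(n-3)/2}$. Let $i_0$ maximize $\|R_i^\flat\|$. Since $c$ is close to $e_1$, the projections of $\tilde x_i-\tilde x_j$ and $R_{i_0}$ onto $c^\perp$ have norms at least $\delta/2$ and $\zeta/(2\sqrt m)$.

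By (5), we can choose $\mu\gtrsim1$ with $\mu\le1/6$ such that, with probability at least $1/2$, the numbers $\langle a,\tilde x_i\rangle$ are $6\mu$-separated and $|\langle a,R_{i_0}\rangle|\ge6\mu$. Fix such an $a$. Then
$$\langle o_1,c+\rho\tilde x_i\rangle=\rho\sqrt{1-\xi^2}\,\big(\langle a,\tilde x_i\rangle-s\big),\qquad s=-\frac{\xi\|c\|}{\rho\sqrt{1-\xi^2}},$$
and $s$ has density $\gtrsim\rho$ on $[-2,2]$. Consider the step function
$$s\mapsto\sum_{i:\,\langle a,\tilde x_i\rangle<s}\langle a,R_i\rangle .$$
It jumps by at least $6\mu$ at $s_0=\langle a,\tilde x_{i_0}\rangle$. Its modulus is therefore at least $3\mu$ on one of the two intervals $s_0\pm[2\mu,4\mu]$.

The variable $s$ falls in that interval with probability $\gtrsim\rho$. When it does, $|\langle o_1,c\rangle|\le2\rho$ and $\|o_1-a\|\lesssim\rho$, and (6) holds. Given such an $o_1$, every other row is uniform on the unit sphere of $o_1^\perp$, and the projection of $c$ onto $o_1^\perp$ has norm at least $1/2$. By (5), the conditions for $j\ge2$ hold with probability $1-O(\rho)$. This proves the claim.

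#### 6.2.2 Counting the states

Let $g=\lfloor1/(24n^{3/2}\rho)\rfloor$. Divide the hidden layers into *cells* of $3g$ consecutive layers. A cell is *good* if one layer in its middle third is cutting and all its other layers are quiet.

The $g$ possible positions of the cutting layer give disjoint events. For each position, the other layers are all quiet with probability at least $1/2$. Hence cells are good independently, each with probability at least some $q\gtrsim g\rho\gtrsim1$.

Group consecutive cells into *blocks* of $\lfloor L^{0.1}\rfloor$ cells, discarding the remainder. There are at least $\sqrt L$ blocks, and they cover at least half of the layers. By Chernoff's bound, the fraction of good cells in a given block is below $q/2$ with probability at most $\exp(-q\lfloor L^{0.1}\rfloor/8)$.

States have only $n(m+1)$ coordinates. They therefore admit a $1/L$-net, itself made of states, whose size has logarithm $\lesssim1$. By a union bound, the following holds with probability at least $1-p/3$:

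> For every state of the net and every block, at least a fraction $q/2$ of the cells in the block are good.

From here on, the argument is deterministic.

#### 6.2.3 From good cells to large gradients

Take $\theta\in\mathcal G$ with $r\ne0$, and take $G\in\partial\mathcal E(\theta)$. By Lemma 6.1,
$$G_{L+1}=\Big(\sum_ir_i\Big)(O_Lc_L)^\top+O(\rho\|r\|).$$
This proves the lemma when $\|\sum_ir_i\|\ge L^{-0.02}\|r\|$, so assume the opposite.

For each $l$, the vector $c_l$ and the vectors $Vr_i/(\gamma\|r\|)$ form a state. By Lemma 6.1(a), $c_l$ varies by at most $4L^{-0.52}$ within at least half of the blocks. Fix such a block. Let $(c,R)$ be the net point nearest to the state of its first layer. Throughout the block,
$$z_l^i=O_l(c+\rho\tilde x_i)+O(\rho L^{-0.02}),\qquad \frac{b_l^i}{\gamma\|r\|}=O_lR_i+O(L^{-0.02}). \tag{7}$$
Our assumption on $\sum_i r_i$ also gives $\sum_iR_i=O(L^{-0.02})$.

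Consider a cell of this block that is good for $(c,R)$. By (6) and (7), every preactivation in the cell has modulus greater than $\kappa$ and has the sign of $\langle o_j,c+\rho\tilde x_i\rangle$. In particular, $h_l^i=D_l^iz_l^i$. Lemma 6.1(c) then gives
$$G_lW_l^\top=\sum_iD_l^ib_l^iz_l^{i\top},\qquad W_{l+1}^\top G_{l+1}=\sum_ib_l^iz_l^{i\top}D_l^i. \tag{8}$$

*At the cutting layer*, choose $j\ge2$ with $|\langle o_j,c\rangle|\ge1/(2\sqrt n)$. Let $\iota\in\{0,1\}$ be the indicator of $\langle o_j,c\rangle<0$. The $(1,j)$ entry of $G_lW_l^\top-W_{l+1}^\top G_{l+1}$ equals
$$-\epsilon\sum_ib_{l,1}^iz_{l,j}^i\,(\mathbf 1_{i\in S}-\iota)=-\epsilon\gamma\|r\|\Big(\langle o_j,c\rangle\sum_{i\in S}\langle o_1,R_i\rangle+O(L^{-0.02})\Big).$$
By (6), at least one of $\|G_l\|_F$ and $\|G_{l+1}\|_F$ is $\gtrsim\epsilon\gamma\|r\|$.

*At a quiet layer* $l<L$, the matrix $D_l^i=D_l$ does not depend on $i$. Then (8) gives
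$$G_lW_l^\top D_l=D_lW_{l+1}^\top G_{l+1}.$$
Hence $\|G_l\|_F$ and $\|G_{l+1}\|_F$ agree up to a factor $\exp(2\epsilon+2\|A_l\|+2\|A_{l+1}\|)$. The product of all such factors is at most $2$, because $\sum_l\|A_l\|\le L^{-0.02}$.

The cutting layer has at least $g$ quiet layers on each side. So at least $g$ layers of the cell satisfy $\|G_l\|_F\gtrsim\epsilon\gamma\|r\|$. We have found $\gtrsim L/g$ disjoint cells of this kind. Summing over them gives $\|G\|^2\gtrsim L\epsilon^2\gamma^2\|r\|^2$. ∎

### 6.3 Proof of Lemma 6.3

#### 6.3.1 The linear network

Since $\mathcal E^0$ is a quadratic form in $V$, we have $\frac d{dt}\|V^0\|_F^2=-4\mathcal E^0$. Hence $\|V^0\|_F\le\sqrt k\gamma$. As $\mathcal E^0$ does not increase, we also get $\mathcal E^0(t)\le k\gamma^2/(4t)$.

By Cauchy–Schwarz, the path length over $[t,2t]$ is at most $\sqrt{t\,\mathcal E^0(t)}\le\sqrt k\gamma/2$. Over $[0,1]$ it is at most $\sqrt{\mathcal E^0(0)}\lesssim\gamma$. Summing over dyadic intervals, the length over $[0,L]$ is $\lesssim\gamma$. In particular, $\theta^0$ stays within half the radius of $\mathcal B$.

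Next, $\dot V^0=-P_LM$ and $M^\flat=0$. By Lemma 6.1(a),
$$\int_0^L\|M\|_F\,dt\lesssim\gamma,\qquad \|(\dot V^0)^\flat\|\le2L^{-0.02}\|M\|. \tag{9}$$
Together these give the third bound of the lemma.

Finally, $\Pi F^0=F^0$, so (4) gives $\|\dot V^0\|_F\ge\frac12\rho\delta\|F^0\|$. Therefore
$$\mathcal E^0(L)\le\mathcal E^0(0)\exp(-\delta^2L^{0.2}/2)\le L^{-8}. \tag{10}$$

#### 6.3.2 Deviation from the linear network

Let $\Delta=\theta-\theta^0$, and consider times $t\le L$ before $\|\Delta\|$ first reaches $L^{-2}$. By Lemma 6.1(b,d), both kinds of trajectory satisfy
$$\dot\theta=-\nabla\mathcal E^0(\theta)+O(L^{-3.5}).$$
The map $M$ is $O(1)$-Lipschitz. On the segment between $\theta^0(t)$ and $\theta(t)$, we therefore have $\nabla^2\mathcal E^0\succeq-\lambda(t)I$, where
$$0\le\lambda(t)\lesssim\sqrt L\,\big(\|M(\theta^0(t))\|+L^{-2}\big).$$
It follows that $\frac d{dt}\|\Delta\|\le\lambda\|\Delta\|+O(L^{-3.5})$.

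By (9), $\int_0^L\lambda\,dt\lesssim L^{-0.05}$, so this integral is at most one. Grönwall's inequality gives $\|\Delta\|\lesssim L^{-2.5}$, and the threshold $L^{-2}$ is never reached. The bound on $r(\theta(L))$ follows from (10) and Lemma 6.1(b). ∎

### 6.4 Proof of Lemma 6.4

In the coordinates $(A,V)$, the point $\theta^*=\theta^0(L)$ is determined by $V(0)$ and the inputs. Condition on $V(0)$. Then these coordinates are fixed, while the $O_l$ remain independent and Haar-distributed.

Unrolling the forward pass at $\theta^*$ gives
$$F_i=F_i^0+\epsilon\sum_{l=1}^LB_lO_l^\top\psi(z_l^i),\qquad B_l=V^\top P_LP_l^{-1},\qquad\|B_l\|\lesssim\gamma .$$
Replacing $z_l^i$ by $O_lP_l\hat x_i$ causes an error $O(\gamma\epsilon^2L^2)$, which is $O(1/\alpha)$.

Write $\psi(z)=-z/2+\chi(z)$. The function $\chi$ is even and $\frac12$-Lipschitz, and it is linear on each side of $[-\kappa,\kappa]$. Since $\Pi^\perp$ removes affine functions of $x_i$,
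$$\Pi^\perp F(\theta^*)=\epsilon\sum_lZ_l+O(1/\alpha),\qquad Z_l=\Pi^\perp\big(B_lO_l^\top\chi(O_lP_l\hat x_i)\big)_{i=1}^m .$$
The $Z_l$ are independent and have the following properties.

1. Each changes sign under $O_l\mapsto-O_l$, so it has mean zero.
2. Each has norm $\lesssim\gamma\rho$, because $\|P_l\hat x_i-c_l\|\le2\rho$ and $\Pi^\perp$ removes constants.
3. Each vanishes unless some entry of $O_lc_l$ has modulus at most $3\rho$. By (5), this event has probability $\lesssim\rho$.

Hence $\mathbb E\|\epsilon\sum_lZ_l\|^2\lesssim\epsilon^2\gamma^2L\rho^3=\alpha^{-2}$. By Markov's inequality, $\|\Pi^\perp F(\theta^*)\|\lesssim1/\alpha$ with probability at least $1-p/3$.

The map $\Pi^\perp F=\Pi^\perp(F-F^0)$ is $O(\epsilon L)$-Lipschitz. Within distance $L^{-2}$ of $\theta^*$, it therefore changes by $O(L^{-5})=O(1/\alpha)$. The labels contribute at most $\sqrt m/\alpha$ to $\|\Pi^\perp r\|$. ∎

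## 7 Conclusion

A randomly initialized network of width $d+k+1$ can be trained to fit any separated dataset in polynomial time, provided that it is deep enough and close enough to linear. We do not know whether this remains true for the practical slopes $1-\Theta(L^{-1/2})$, or without rescaling the inputs.

## A Proof of Lemma 6.1

On $\mathcal B$, Cauchy–Schwarz gives $\sum_l\|A_l\|\le L^{-0.02}$. We also have $\|V\|_F\le L^{-1/2}$.

**(a)** Any product of consecutive factors $I+A_l$ is within $\exp(L^{-0.02})-1\le2L^{-0.02}$ of $I$. Moreover, $c_l-c_{l-1}=A_lc_{l-1}$. The last claim follows by unrolling
$$O_l^\top h_l=(I+A_l)O_{l-1}^\top h_{l-1}+\epsilon O_l^\top\psi(z_l)$$
and using $|\psi(z)|\le|z|+\kappa$.

**(b) and (c)** By (a), $h_{l-1}^i\ne0$. Fubini's theorem then shows that, for almost every $\theta$, no preactivation vanishes. At such points, backpropagation gives the identities in (c).

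Since $\|D_l^i-I\|\le\epsilon$, the Jacobians of $F_i$ with respect to $h_l^i$ and $z_l^i$ both equal
$$V^\top P_LP_l^{-1}O_l^\top+O(\epsilon L\|V\|).$$
This gives the estimate in (c).

Let $J$ and $J^0$ be the Jacobians of $F$ and $F^0$ in $\theta$. Summing squares over the layers gives
$$\|J^0\|\lesssim1+\sqrt L\|V\|\lesssim1,\qquad \|J-J^0\|\lesssim\epsilon L\,(1+\sqrt L\|V\|)\lesssim\epsilon L .$$
These are the Lipschitz bounds in (b). The size bounds follow from (a) and $\|V\|\le L^{-1/2}$. Consequently,
$$\|J^\top r-J^{0\top}F^0\|\lesssim\epsilon\sqrt L+1/\alpha\lesssim L^{-3.5}.$$

At an arbitrary $\theta$, the set $\partial\mathcal E(\theta)$ is the convex hull of the limits of gradients taken along this set of full measure. In each limit, the quantities $r_i$, $h_l^i$ and $W_l$ take their values at $\theta$. So does $D_l^i$, provided that $z_l^i$ has no zero entry. With these quantities fixed, our claims are linear identities and convex constraints on $G$, $b$ and $\bar b$. They therefore pass to the convex hull.

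**(d)** The Hessian of $\mathcal E^0$ is $J^{0\top}J^0$ plus the Hessian of $\langle V,P_LM\rangle$ with $M$ held fixed. In a unit direction, the first and second derivatives of $P_L$ have norms at most $2\sqrt L$ and $2L$. The second Hessian therefore has norm
$$\lesssim(\sqrt L+L\|V\|)\|M\|\lesssim\sqrt L\|M\|\lesssim1.$$

Now let $\kappa=1/L$, and move $\theta$ by a distance $u$ within $\mathcal B$. Each $z_l^i$ and $h_l^i$ changes by $O(\sqrt Lu)$. Since $\phi'$ is $\epsilon L$-Lipschitz, the changes of the $D_l^i$ sum to $O(\epsilon L^{2.5}u)=O(u)$. The Jacobians of $F_i$ with respect to $z_l^i$ thus change by $O(u+\|V\|\sqrt Lu)=O(u)$, and $J$ changes by $O(\sqrt Lu)$. As $\|r\|\lesssim L^{-1/2}$ and $\|J\|\lesssim1$, the gradient $J^\top r$ changes by $O(u)$. ∎

## B Proof of Proposition 5.3

Let $a=\mathbb E\sqrt{\chi_n^2/n}<1$. Bounding a matrix norm by the sum of its column norms gives $\mathbb E\|W_s\cdots W_1\|\le na^s$. Fix $s$ with $na^s<1/2$. By dominated convergence, there is $\tau\in(0,1)$ such that
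$$\mathbb E\sup\big\|D_s(W_s+\Delta_s)\cdots D_1(W_1+\Delta_1)\big\|\le\tfrac12,$$
where the supremum is over $\|D_l-I\|\le\tau$ and $\|\Delta_l\|\le\tau$.

For large $L$ we have $\epsilon\le\tau$. Splitting the network into independent groups of $s$ layers gives
$$\mathbb E\sup_{\|\theta-\theta(0)\|\le\tau}\ \max_i\|f_\theta(x_i)\|\le C_n\,\alpha\,2^{-\lfloor L/s\rfloor}.$$
By Markov's inequality, for a small enough $c_0>0$, this supremum is at most $e^{-2c_0L}$ with probability tending to one.

On that event, $\mathcal E$ varies by at most $3me^{-2c_0L}$ over the ball. The flow satisfies
$$\|\theta(t)-\theta(0)\|^2\le t\,\big(\mathcal E(\theta(0))-\mathcal E(\theta(t))\big).$$
It therefore cannot leave the ball before time $\tau^2e^{2c_0L}/(3m)$, which exceeds $e^{c_0L}$ for large $L$. ∎
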